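\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\ord}{ord}

\begin{document}

\begin{center}
\textbf{\LARGE A Linear Bound on the Order of Inequalities among Symmetric Divergence Measures of Bounded Type}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Taneja compared seven measures taken from two families, the \textit{J-divergences} $\zeta_r$ of type $r$ and the \textit{AG and JS-divergences} $\xi_s$ of type $s$. The two sides of each inequality in his sequence differ by a quantity of order six at $P=Q$. We ask how far this order can be raised with $N$ measures from the two families. We construct valid inequalities of order $4N-2$, with a convex gap, using $\xi_{N+1}$ and $N-1$ J-divergences. We then prove that no nontrivial linear inequality has order above $C(N+S)$ when the types $s$ lie in $[-S,S]$. Here $C$ is absolute and the types $r$ are arbitrary. For $S=O(N)$ this gives the correct linear growth, where the Wronskian method gives a quadratic bound. When the types in both families lie in $[-S,S]$, we also obtain a limit on nonlinear inequalities: there are two pairs of distributions that agree in all $N$ measures and whose \textit{d-divergences} are quantitatively separated, provided $\xi_{1/2}$ is not among the $N$.
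\end{abstract}

\section{Introduction}

For $n\ge2$, write
\[
\Gamma_n=\Big\{P=(p_1,\dots,p_n)\ \Big|\ p_i>0,\ \sum_{i=1}^np_i=1\Big\}.
\]
Given $P,Q\in\Gamma_n$, put $m_i=(p_i+q_i)/2$. Our starting point is the following seven measures.

\medskip\noindent
\textbf{$\bullet$ Triangular Discrimination and Symmetric Chi-square Divergence}
\[
\Delta=\sum_i\frac{(p_i-q_i)^2}{p_i+q_i},\qquad
\Psi=\sum_i\frac{(p_i-q_i)^2(p_i+q_i)}{p_iq_i}.
\]
\textbf{$\bullet$ Hellinger Discrimination and d-Divergence}
\[
h=\frac12\sum_i(\sqrt{p_i}-\sqrt{q_i})^2,\qquad
d=1-\sum_i\frac{\sqrt{p_i}+\sqrt{q_i}}2\sqrt{m_i}.
\]
\textbf{$\bullet$ J-Divergence and Arithmetic-Geometric (AG) Mean Divergence}
\[
J=\sum_i(p_i-q_i)\ln\frac{p_i}{q_i},\qquad
T=\sum_im_i\ln\frac{m_i}{\sqrt{p_iq_i}}.
\]
\textbf{$\bullet$ Jensen-Shannon (JS) Divergence}
\[
I=\frac12\sum_i\Big(p_i\ln\frac{p_i}{m_i}+q_i\ln\frac{q_i}{m_i}\Big).
\]

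Taneja \cite{t05,t11} arranged them in the chain
\begin{equation}\label{chain}
\tfrac14\Delta\le I\le h\le4d\le\tfrac18J\le T\le\tfrac1{16}\Psi.
\end{equation}
With $D_{h\Delta}=h-\frac14\Delta$ and so on, the main theorem of \cite{t11} refines (\ref{chain}) to
\begin{align}
D_{h\Delta}&\le\tfrac45D_{d\Delta}\le4D_{dh}\le\tfrac{12}7D_{dI}\le3D_{hI}\le D_{Th}\notag\\
&\le\tfrac43D_{Td}\le\tfrac14D_{\Psi\Delta}\le\tfrac13D_{\Psi h}\le\tfrac4{11}D_{\Psi d}\le\tfrac12D_{\Psi T}.\label{seq}
\end{align}
The same procedure is applied to eleven measures in \cite{nested}.

Call a pair $(P,Q)$ \textit{$\varepsilon$-close} if $|\ln(p_i/q_i)|\le\varepsilon$ for all $i$. On such pairs the gaps in (\ref{chain}) are $O(\varepsilon^4)$, and the constants in (\ref{seq}) reduce the gaps to $O(\varepsilon^6)$. All seven measures belong to two families $\zeta_r$ and $\xi_s$, recalled in Section 2. We ask which powers of $\varepsilon$ can be reached with $N$ members of these families, when both the types and the coefficients may be chosen. We prove three results.

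\begin{itemize}
\item[(i)] The power $4N-2$ is reached by a valid inequality between $\xi_{N+1}$ and $N-1$ measures $\zeta_r$. It is the best possible when all the types $s$ are integers $\ge2$. The family $\zeta_r$ alone stops at $2N$ (Section 3).
\item[(ii)] If the types $s$ lie in $[-S,S]$, the power is at most $C(N+S)$, whatever the types $r$, unless the gap vanishes identically. This is the main result (Section 4).
\item[(iii)] If all the types lie in $[-S,S]$, the $N$ measures leave $d$ uncertain on $\varepsilon$-close pairs, $\varepsilon\le\frac12$, by at least $\varepsilon^{C(N+S)}$ times an explicit factor. The factor vanishes only if $\xi_{1/2}=4d$ is one of the measures (Section 5).
\end{itemize}

Statement (ii) concerns the multiplicity of a zero of a sum of terms $x^\alpha(1+x)^\beta$. For integer exponents, Avenda\~no \cite{ave} bounded the number of real zeros of such sums linearly in the number of terms. For real exponents, Koiran, Portier and Tavenas \cite{kpt} obtained a cubic bound by Wronskians. See also \cite{bklnz} for recent polynomial bounds on related sums, and \cite{mou} for multiplicities on trinomial curves. For our question the Wronskian method gives $O(N^2)$ (Remark \ref{wr}). We know of no earlier subquadratic bound, even for types in the range $[-1,2]$ used in (\ref{chain}).

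Our proof controls the growth of a function by comparing its branches. Ilyashenko and Yakovenko \cite{iy} used this idea for equations with irreducible monodromy. Here the monodromy is abelian, and it does not detect powers with integer exponents. At integer types there are also true identities, such as $J=4(I+T)$. The main task is to obtain an estimate that remains uniform when types approach integers or each other.

We use two classical lemmas. Throughout, $\|F\|_\rho=\max_{|z|\le\rho}|F(z)|$, and $\|F\|_K=\max_K|F|$ for a compact set $K$.

\begin{lemma}[Csisz\'ar \cite{csi}]\label{cs}
For a convex $f$ on $(0,\infty)$ with $f(1)=0$, the sum $C_f(P\|Q)=\sum_iq_if(p_i/q_i)$ is a nonnegative, jointly convex function on $\Gamma_n\times\Gamma_n$.
\end{lemma}

\begin{lemma}\label{jen}
Let $0<\rho<\rho'$. If $F\not\equiv0$ is holomorphic on $|z|\le\rho'$ and has $Z$ zeros in $|z|\le\rho$, counted with multiplicity, then
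\[
\|F\|_\rho\le\Big(\frac{2\rho\rho'}{\rho^2+\rho'^2}\Big)^Z\|F\|_{\rho'}.
\]
\end{lemma}

The second lemma follows from the maximum principle after dividing $F$ by the Blaschke factors of these zeros.

\section{The Two Families and the Order of an Inequality}

Following \cite{t05,t11}, set $\zeta_r=C_{\phi_r}$ and $\xi_s=C_{\psi_s}$ for real $r$ and $s$, where
\[
\phi_r(x)=\frac{x^r+x^{1-r}-1-x}{r(r-1)},\qquad
\psi_s(x)=\frac{\frac{x^{1-s}+1}2\left(\frac{x+1}2\right)^s-\frac{x+1}2}{s(s-1)}.
\]
Limits are taken at the types $0$ and $1$. (Display (7) of \cite{t11} interchanges $s$ and $1-s$. We follow the generator $\psi_s$ used in both papers.) The particular cases are
\begin{gather*}
\zeta_{1/2}=8h,\qquad\zeta_1=J,\qquad\zeta_2=\tfrac12\Psi,\\
\xi_{-1}=\tfrac14\Delta,\qquad\xi_0=I,\qquad\xi_{1/2}=4d,\qquad\xi_1=T,\qquad\xi_2=\tfrac1{16}\Psi.
\end{gather*}
Each generator $f$ satisfies $f(x)=xf(1/x)$ and $f(1)=f'(1)=0$. For all types,
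\begin{equation}\label{second}
\phi_r''(x)=x^{r-2}+x^{-r-1},\qquad
\psi_s''(x)=\frac18\Big[\Big(\frac{1+x}2\Big)^{s-2}+x^{-3}\Big(\frac{1+x}{2x}\Big)^{s-2}\Big].
\end{equation}

A \textit{mixed difference of length $N$} is a real linear combination
\begin{equation}\label{mixed}
D=\sum_{i=1}^ma_i\xi_{s_i}+\sum_{j=1}^{N-m}b_j\zeta_{r_j},\qquad0\le m\le N,
\end{equation}
whose generator $f=\sum a_i\psi_{s_i}+\sum b_j\phi_{r_j}$ is not identically zero. A linear inequality among $N$ measures, other than an identity, is a statement $D\ge0$. We define its \textit{order}, $\ord D$, as the multiplicity of the zero of $f$ at $x=1$.

For $P=(x,1)/(1+x)$ and $Q=(1,x)/(1+x)$ we have
\begin{equation}\label{binary}
D(P\|Q)=\frac{2f(x)}{1+x}.
\end{equation}
In general $|D(P\|Q)|\le\max_i|f(p_i/q_i)|$. So the supremum of $|D|$ over $\varepsilon$-close pairs is comparable to $\varepsilon^{\ord D}$ as $\varepsilon\to0$.

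\section{Mixed Differences of High Order and their Convexity}

Put $x=e^z$ and
\[
c_z(y)=\cosh(z\sqrt y)=\sum_{l\ge0}\frac{y^lz^{2l}}{(2l)!}.
\]
By (\ref{second}) and the binomial theorem, for real $r$ and integers $k\ge0$,
\begin{equation}\label{binom}
\phi_r''(x)=2x^{-3/2}c_z\big((r-\tfrac12)^2\big),\qquad
\psi_{k+2}''=\frac18\sum_{j=0}^k2^{-k}\binom kj\phi_{j+2}''.
\end{equation}
A divided difference of $\zeta_r$ at $N$ distinct values of $y=(r-\frac12)^2$ is therefore nonnegative and has order $2N$. One measure from the other family nearly doubles this order.

\begin{theorem}\label{example}
For each $N\ge2$ there are types $r_1,\dots,r_{N-1}\in(2,N+1)$ and positive weights $w_j$ with sum $1$ such that
\[
\frac18\sum_{j=1}^{N-1}w_j\,\zeta_{r_j}(P\|Q)\le\xi_{N+1}(P\|Q)
\]
for all $n$ and all $P,Q\in\Gamma_n$. The gap is jointly convex and has order $4N-2$.
\end{theorem}

\begin{proof}
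Put $k=N-1$. Let $\mu$ give mass $2^{-k}\binom kj$ to the point $(j+\frac32)^2$, for $0\le j\le k$. Let $\Pi$ be its monic orthogonal polynomial of degree $k$. Since $\mu$ has $k+1$ atoms, $\int\Pi^2d\mu>0$. The zeros $y_1,\dots,y_k$ of $\Pi$ lie strictly between the extreme atoms. Let $w_j$ be the corresponding Gauss quadrature weights, and put $r_j=\frac12+\sqrt{y_j}$.

Let $f$ be the generator of the gap. By (\ref{binom}) and the remainder formula for Gauss quadrature,
\[
4x^{3/2}f''(x)=\int c_z\,d\mu-\sum_{j=1}^kw_jc_z(y_j)
=\frac{c_z^{(2k)}(y^*)}{(2k)!}\int\Pi^2d\mu,
\]
where $y^*=y^*(z)$ lies between the extreme atoms. Moreover,
\[
\frac{c_z^{(2k)}(y^*)}{(2k)!}=\sum_{l\ge2k}\binom l{2k}\frac{(y^*)^{l-2k}z^{2l}}{(2l)!}.
\]
Thus $f''\ge0$, and $f''$ has a zero of multiplicity exactly $4k$ at $x=1$. The order is $4k+2=4N-2$, and Lemma \ref{cs} gives the other claims.
\end{proof}

For integer types $s\ge2$ this construction is optimal. The proof counts signs, in the spirit of \cite{ave}.

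\begin{proposition}
If all the $s_i$ in (\ref{mixed}) are integers $\ge2$, then $\ord D\le4N-2$. If $m=0$, then $\ord D\le2N$.
\end{proposition}

\begin{proof}
By (\ref{binom}), $x^{3/2}f''(x)=\int c_z\,d\nu$ for a nonzero, finitely supported signed measure $\nu$ on $[0,\infty)$. Let its masses, read in increasing order of position, change sign $V$ times. Some polynomial of degree $V$ has the sign of $\nu$ at every atom. So the moments of $\nu$ of degrees $0,\dots,V$ do not all vanish, and $\ord D\le2V+2$.

If $m=0$, then $V\le N-1$. Suppose $m\ge1$. The masses contributed by the $\xi_{s_i}$ are proportional to the coefficients of $\sum_ia_i2^{-s_i}(1+x)^{s_i-2}$. These change sign at most $m-1$ times, since by Budan's theorem the substitution $x\mapsto1+x$ does not increase the number of sign changes. Each $\zeta_{r_j}$ inserts or alters one mass, which adds at most two sign changes. Hence $V\le m-1+2(N-m)\le2N-2$.
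\end{proof}

\section{A Limit on Inequalities among Mixed Differences}

We now allow real types in both families. The theorem is stated first and then derived from five propositions.

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $D$ be a mixed difference of length $N$ in which every $|s_i|$ is at most $S\ge0$ and the $r_j$ are arbitrary real numbers. Then
\[
\ord D\le C(N+S).
\]
More generally, for each $R\ge1$ the generator of $D$ has at most $C_R(N+S)$ zeros in $[1/R,R]$, counted with multiplicity, where $C_R$ depends only on $R$.
\end{theorem}

From now on $C$ denotes positive absolute constants and $C_K$ constants depending only on $K$. Their values may change from line to line.

For a positive integer $M$, an \textit{$M$-sum} is a function $E(z)=\sum_{j=1}^kc_je^{\lambda_jz}$ with $k\le M$, complex $c_j$, and distinct $\lambda_j\in[-M,M]$. Write $\partial=d/dz$ and
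\[
\delta E(z)=E(z+2\pi i)-E(z).
\]
The operator $\delta$ maps $M$-sums to $M$-sums. By Cauchy's estimates,
\begin{equation}\label{cauchy}
\Big|\prod_{j=1}^l(\partial-\mu_j)E(0)\Big|\le(M+l/\rho)^l\|E\|_\rho\qquad\text{if all }|\mu_j|\le M.
\end{equation}

The first proposition is a weak form of Tur\'an's inequality \cite{tur}. We include the short proof.

\begin{proposition}\label{turan}
If $E$ is an $M$-sum and $0<\rho\le1$, then $|E(z)|\le e^{3M|z|/\rho}\|E\|_\rho$ for all $z\in\mathbb C$.
\end{proposition}

\begin{proof}
Newton interpolation of $\lambda\mapsto e^{\lambda z}$ at $\lambda_1,\dots,\lambda_k$ gives
\[
E(z)=\sum_{l=0}^{k-1}e_l(z)\prod_{j=1}^l(\partial-\lambda_j)E(0),
\]
where $e_l(z)$ is the divided difference at $\lambda_1,\dots,\lambda_{l+1}$. The Hermite--Genocchi formula gives $|e_l(z)|\le|z|^le^{M|z|}/l!$. Apply (\ref{cauchy}), use $M+l/\rho\le2M/\rho$, and sum over $l$.
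\end{proof}

Next we invert $\delta^2$ modulo its kernel, by the classical contour integral for difference equations. The estimate does not depend on the distance from the exponents to the integers.

\begin{proposition}\label{split}
Every $M$-sum can be written as $E=E^\flat+E^\sharp$, where
\[
E^\flat(z)=\sum_{l=-4M}^{4M}(\alpha_l+\alpha_l'z)e^{lz},\qquad
|E^\sharp(z)|\le Ce^{5M|z|}\|\delta^2E\|_1\quad(z\in\mathbb C).
\]
\end{proposition}

\begin{proof}
Put $A=\|\delta^2E\|_1$ and
\[
W(w)=\sum_j\frac{c_j(e^{2\pi i\lambda_j}-1)^2}{w-\lambda_j}.
\]
For $|w|=4M+\frac12$, the value $W(w)$ is the integral of $e^{-wz}\delta^2E(z)$ along the ray from $0$ on which $wz\ge0$. Proposition \ref{turan} gives $|\delta^2E(z)|\le Ae^{3M|z|}$, so $|W(w)|\le A/M$. This circle stays at distance at least $\frac12$ from the integers, so $|e^{2\pi iw}-1|\ge1/C$ on it. Hence
\[
E^\sharp(z)=\frac1{2\pi i}\oint_{|w|=4M+1/2}\frac{W(w)e^{wz}}{(e^{2\pi iw}-1)^2}\,dw
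\]
satisfies the required bound.

The residue at a noninteger $\lambda_j$ is $c_je^{\lambda_jz}$. At an integer $l$ the function $W$ is regular, so the residue has the form $(\alpha+\alpha'z)e^{lz}$. The terms of $E$ with integer $\lambda_j$ have this form too. Thus $E-E^\sharp$ is as claimed.
\end{proof}

The third proposition will remove the large types $r_j$.

\begin{proposition}\label{invert}
Let $F$ be holomorphic on $|z|\le1$, with $\|F\|_1\le2^A\|F\|_{1/2}$ for a positive integer $A$. Let $\omega(w)=\prod_{j=1}^k(1-w/\beta_j)$, where all $|\beta_j|\ge B\ge8(A+3k+2)$. Then
\[
\|F\|_{1/2}\le2^{k+2}\|\omega(\partial)F\|_1.
\]
\end{proposition}

\begin{proof}
Put $L=A+2k+2$, and let $\tau$ be the Taylor polynomial of $1/\omega$ of degree at most $L-1$. Since $|1/\omega|\le2^k$ on $|w|\le B/2$, the coefficient of $w^l$ in $\tau$ has modulus at most $2^k(2/B)^l$. The polynomial $1-\tau\omega$ contains only powers $w^l$ with $L\le l<L+k$. Their coefficients have modulus at most
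\[
\sum_{j=0}^k\binom kjB^{-j}\,2^k(2/B)^{l-j}=3^k(2/B)^l.
\]
For $l\le L+k$ and any $Y$ holomorphic on $|z|\le1$, Cauchy's estimates give
\[
\|Y^{(l)}\|_{1/2}\le2^ll!\,\|Y\|_1\le(B/4)^l\|Y\|_1.
\]
Applying these bounds to $F=\tau(\partial)\omega(\partial)F+(1-\tau\omega)(\partial)F$, we obtain
\[
\|F\|_{1/2}\le2^{k+1}\|\omega(\partial)F\|_1+3^k2^{1-L}\|F\|_1.
\]
The last term is at most $\frac12\|F\|_{1/2}$.
\end{proof}

The remaining two propositions take place on the Riemann surface
\[
X=\{(\ell_1,\ell_2)\in\mathbb C^2:\ 2e^{\ell_2}=1+e^{\ell_1}\}.
\]
The map $x=e^{\ell_1}$ makes $X$ a covering of $\mathbb C\setminus\{0,-1\}$, on which $\ell_1=\ln x$ and $\ell_2=\ln\frac{1+x}2$ are single valued. Let $\sigma_j$ add $2\pi i$ to $\ell_j$ and fix the other coordinate. We let it act on functions by composition. Loops around $0$ and $-1$ realize $\sigma_1$ and $\sigma_2$, so $X$ is connected. The function $\ell_1$ is a local coordinate everywhere, and the operator
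\[
\theta=x\frac d{dx}=\frac d{d\ell_1}
\]
commutes with $\sigma_1$ and $\sigma_2$.

We identify $(0,\infty)$ with the real points of $X$. We also identify the disc $|z|\le1$ with
\[
U=\big\{\big(z,\ln\tfrac{1+e^z}2\big):|z|\le1\big\},
\]
where the principal logarithm is used. Finally, put
\[
K_0=\bigcup_{a,b\in\{0,1,2\}}\sigma_1^a\sigma_2^b\,U.
\]

For $k\ge1$, let $\mathcal R_k$ consist of the functions $u_0(x)+u_1(x)\ell_1+u_2(x)\ell_2$ in which each $u_j$ is rational, with poles only at $0,-1,\infty$ and of order at most $k$. Since $\theta\ell_1=1$ and $\theta\ell_2=x/(1+x)$, we have $\theta\mathcal R_k\subset\mathcal R_{k+1}$.

\begin{proposition}\label{rational}
If $Y\in\mathcal R_k$ and $K\subset X$ is compact, then $\|Y\|_K\le e^{C_Kk}\|Y\|_{K_0}$.
\end{proposition}

\begin{proof}
For $j=1,2$ we have $(\sigma_j-1)Y=2\pi i\,u_j$. Hence $u_1$, $u_2$, and then $u_0$, are bounded by $C\|Y\|_{K_0}$ on $U$, and so on the disc $|x-1|\le\frac12$. Each $(x(1+x))^ku_j(x)$ is a polynomial of degree at most $3k$. If such a polynomial is bounded by $1$ on this disc, it is bounded by $(2|x-1|)^{3k}$ outside it. The claim follows because $x$, $1/(x(1+x))$, $\ell_1$ and $\ell_2$ are bounded on $K$.
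\end{proof}

Let $f$ be the generator of (\ref{mixed}). It extends holomorphically to $X$. By (\ref{second}), its second derivative is
\begin{equation}\label{three}
g=f''=H(\ell_1)+G(\ell_2)+x^{-3}G(\ell_2-\ell_1),
\end{equation}
where
\[
G(z)=\frac18\sum_ia_ie^{(s_i-2)z},\qquad
H(z)=\sum_jb_j\big(e^{(r_j-2)z}+e^{-(r_j+1)z}\big).
\]

\begin{proposition}\label{doubling}
Let $M\ge N$ be an integer with $|s_i-2|\le M$ for all $i$. There is a polynomial $\omega(w)=\prod_{j=1}^k(1-w/\beta_j)$, with $k\le2N$ and distinct nonzero real $\beta_j$, such that $\Phi=\omega(\theta)g$ satisfies
\begin{align}
\|\delta^2G\|_1&\le e^{CM}\|\Phi\|_{K_0},\label{lower}\\
\|\Phi\|_K&\le e^{C_KM}\|\Phi\|_{K_0}\quad\text{for every compact }K\subset X.\label{double}
\end{align}
If all exponents of $H$ lie in $[-M,M]$, one may take $\omega=1$.
\end{proposition}

\begin{proof}
\textit{Choice of $\omega$.} The function $G$ is an $M$-sum. Put $F(z)=(\delta^2G)(\ln\frac{1+e^z}2)$ for $|z|\le1$. The map $z\mapsto\ln\frac{1+e^z}2$ is bounded on $|z|\le1$, and the image of $|z|\le\frac12$ contains a fixed disc about $0$. So Proposition \ref{turan} gives an absolute positive integer $C_1$ with
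\begin{equation}\label{Fdouble}
\max\big(\|F\|_1,\ \|\delta^2G\|_1\big)\le2^{C_1M}\|F\|_{1/2}.
\end{equation}
Set $B=8(C_1+8)M$, and let $\beta_1,\dots,\beta_k$ be the distinct exponents of $H$ of modulus greater than $B$. There are none if all exponents lie in $[-M,M]$. The function $H_0=\omega(\partial)H$ is a $B$-sum, and
\begin{equation}\label{Phi}
\Phi=H_0(\ell_1)+\omega(\theta)\big[G(\ell_2)+x^{-3}G(\ell_2-\ell_1)\big].
\end{equation}

\textit{Separation of the terms.} The three arguments $\ell_1$, $\ell_2$ and $\ell_2-\ell_1$ are fixed by $\sigma_2$, $\sigma_1$ and $\sigma_1\sigma_2$, respectively, and $x$ is fixed by all three. On $U$ we therefore have
\[
(\sigma_1-1)(\sigma_1\sigma_2-1)\Phi=\delta^2H_0,\qquad
(\sigma_2-1)(\sigma_1\sigma_2-1)\Phi=\omega(\partial)F.
\]
Thus $\|\delta^2H_0\|_1$ and $\|\omega(\partial)F\|_1$ are both at most $4\|\Phi\|_{K_0}$. Proposition \ref{invert} applies with $A=C_1M$, because $3k+2\le8M$. Together with (\ref{Fdouble}), it gives (\ref{lower}).

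\textit{Growth.} Split $G$ and $H_0$ by Proposition \ref{split}, and substitute in (\ref{Phi}). This gives $\Phi=\Phi^\flat+\Phi^\sharp$, where
\[
\Phi^\sharp=H_0^\sharp(\ell_1)+\omega(\theta)\big[G^\sharp(\ell_2)+x^{-3}G^\sharp(\ell_2-\ell_1)\big].
\]
Given $K$, choose $\eta>0$ and a compact $K'$ containing the $\ell_1$-discs of radius $\eta$ about all points of $K$. For $Y$ holomorphic on $X$, Cauchy's estimates give
\[
\|\omega(\theta)Y\|_K\le\Big(1+\frac k{B\eta}\Big)^k\|Y\|_{K'}\le e^{C_KM}\|Y\|_{K'}.
\]
Proposition \ref{split} and our bounds on $\delta^2G$ and $\delta^2H_0$ now yield
\begin{equation}\label{sharp}
\|\Phi^\sharp\|_K\le e^{C_KM}\|\Phi\|_{K_0}.
\end{equation}
Taking $K=K_0$ shows that $\|\Phi^\flat\|_{K_0}\le e^{CM}\|\Phi\|_{K_0}$.

The functions $G^\flat$ and $H_0^\flat$ have only integer exponents, with coefficients of degree at most one. Since $\theta\mathcal R_l\subset\mathcal R_{l+1}$, it follows that $\Phi^\flat\in\mathcal R_{4B+3+k}$. As $4B+3+k\le CM$, Proposition \ref{rational} gives $\|\Phi^\flat\|_K\le e^{C_KM}\|\Phi\|_{K_0}$. Adding (\ref{sharp}) proves (\ref{double}).
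\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Apply Proposition \ref{doubling} with $M=N+\lceil S\rceil+2\le4(N+S)$. Since $f\not\equiv0$ and $f(1)=f'(1)=0$, we have $g\not\equiv0$.

Suppose first that $\Phi\equiv0$. Then $g$ is a combination of the powers $x^{\beta_j}$. By Descartes' rule it has fewer than $2N$ positive zeros, so $f$ has at most $2N+1$.

Now suppose $\Phi\not\equiv0$. As $X$ covers $\mathbb C\setminus\{0,-1\}$, it has a universal covering map
\[
\kappa:\{|w|<1\}\to X,\qquad\kappa(0)=(0,0).
\]
The open sets $\kappa(\{|w|<\rho\})$ increase to $X$ as $\rho\to1$. Fix $\rho<\rho'<1$, depending only on $R$, so that $\kappa(\{|w|<\rho\})$ contains $K_0$ and $[1/R,R]$. By (\ref{double}),
\[
\|\Phi\circ\kappa\|_{\rho'}\le e^{C_RM}\|\Phi\circ\kappa\|_\rho.
\]
Lemma \ref{jen} shows that $\Phi$ has at most $C_RM$ zeros in $[1/R,R]$.

Each factor $1-\theta/\beta=-\beta^{-1}x^\beta\theta x^{-\beta}$ lowers the number of zeros of a real function in this interval by at most one, by Rolle's theorem. So $f$ has at most $C_RM+2N+2$ zeros there. Taking $R=1$ gives the bound on $\ord D$.
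\end{proof}

\section{A Limit on Nonlinear Bounds for the d-Divergence}

The final section of \cite{t11} turns (\ref{seq}) into bounds for $d$ in terms of the other measures. The next theorem limits the accuracy of every bound of this kind, whatever its functional form.

\begin{theorem}\label{nonlinear}
Let $D_1,\dots,D_N$, $N\ge1$, consist of $\xi_{s_1},\dots,\xi_{s_m}$ and $N-m$ measures $\zeta_r$, with all types of both families in $[-S,S]$. Put
\[
\gamma=\frac1{m!}\prod_{i=1}^m\big|s_i-\tfrac12\big|.
\]
For every $0<\varepsilon\le\frac12$ there are $\varepsilon$-close pairs $(P,Q)$ and $(P',Q')$ of distributions in $\Gamma_{2N+4}$ such that
\[
D_j(P\|Q)=D_j(P'\|Q')\quad(1\le j\le N),\qquad
d(P\|Q)-d(P'\|Q')\ge\gamma\,\varepsilon^{C(N+S)}.
\]
The constant $C$ is absolute.
\end{theorem}

Let $f_j$ be the generator of $D_j$, and put $M=N+\lceil S\rceil+3$. We may assume $\gamma>0$. The proof needs one further estimate.

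\begin{proposition}\label{remez}
For all real $c_1,\dots,c_N$, the function $f=\psi_{1/2}-\sum_jc_jf_j$ satisfies
\[
\max_{0\le z\le\varepsilon}|f(e^z)|\ge\gamma\,\varepsilon^{CM}.
\]
\end{proposition}

\begin{proof}
Write $g=f''$ as in (\ref{three}). The coefficient of $e^{-3z/2}$ in $\delta^2G$ is $\frac18(e^{-3\pi i}-1)^2=\frac12$. The operator $\prod_{i=1}^m(\partial-s_i+2)$ annihilates the other terms. So (\ref{cauchy}) gives
\[
\tfrac12\,m!\,\gamma\le(2M)^m\|\delta^2G\|_1\le m!\,e^{2M}\|\delta^2G\|_1.
\]
In particular $f\not\equiv0$. Proposition \ref{doubling} applies with length $N+1$ and $\omega=1$, and (\ref{lower}) gives
\begin{equation}\label{glower}
\|g\|_{K_0}\ge e^{-CM}\gamma.
\end{equation}

Take $\kappa,\rho,\rho'$ as in the preceding proof, with $R=1$. Integrating twice from $w=0$, then using (\ref{double}), and then Cauchy's estimates, we obtain
\begin{equation}\label{fdouble}
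\|f\circ\kappa\|_{\rho'}\le C\|g\circ\kappa\|_{\rho'}\le e^{CM}\|g\|_{K_0},\qquad
\|g\|_{K_0}\le C\|f\circ\kappa\|_\rho.
\end{equation}
Fix $\rho_0\in(0,\rho)$ so small that $\kappa$ maps $|w|\le\rho_0$ into the part $|z|\le\frac18$ of $U$. By (\ref{fdouble}) and Hadamard's three circles theorem, $\|f\circ\kappa\|_{\rho_0}\ge e^{-CM}\|f\circ\kappa\|_\rho$. Since $U\subset K_0$, this and (\ref{glower}) show that $Y(z)=f(e^z)$ satisfies
\begin{equation}\label{Y}
\|Y\|_{1/8}\ge e^{-CM}\max\big(\|Y\|_1,\gamma\big).
\end{equation}

Interpolate $Y$ at the $k$ points $j\varepsilon/(4k)$, $1\le j\le k$, which lie in $[0,\frac18]$. On $|z|\le\frac18$, the moduli of the Lagrange basis polynomials have sum at most
\[
\frac{(2k/\varepsilon)^{k-1}}{(k-1)!}\le(2e/\varepsilon)^k.
\]
Hermite's contour formula on $|z|=1$ bounds the remainder there by $\frac87(\frac27)^k\|Y\|_1$. By (\ref{Y}) we can choose $k\le CM$ for which the remainder is at most $\frac12\|Y\|_{1/8}$. Then
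\[
\max_{[0,\varepsilon]}|Y|\ge\tfrac12\Big(\frac\varepsilon{2e}\Big)^k\|Y\|_{1/8}\ge\gamma\,\varepsilon^{CM},
\]
where the last step uses (\ref{Y}) and $\varepsilon\le\frac12$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{nonlinear}}]
Put $f_0=\psi_{1/2}$ and $F_j(z)=2f_j(e^z)/(1+e^z)$ for $0\le j\le N$. These functions vanish at $0$. A function vanishing at $0$ lies at uniform distance at least half its norm from the constants. So Proposition \ref{remez} shows that the distance $\eta$ in $C[0,\varepsilon]$ from $F_0$ to the span of $1,F_1,\dots,F_N$ is at least $\gamma\varepsilon^{CM}$.

By the Hahn--Banach and Riesz theorems, there is a signed measure of total variation $1$ that annihilates this span and gives $F_0$ the integral $\eta$. Doubling its positive and negative parts gives probability measures $\mu,\mu'$ on $[0,\varepsilon]$ with
\[
\int F_j\,d\mu=\int F_j\,d\mu'\quad(1\le j\le N),\qquad
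\int F_0\,d\mu-\int F_0\,d\mu'=2\eta.
\]
By Carath\'eodory's theorem we may keep these integrals and take each measure to consist of $N+2$ atoms of positive mass, with repetitions allowed.

To an atom of $\mu$ of mass $v$ at $z$, assign two letters with $P$-probabilities $v(e^z,1)/(1+e^z)$ and $Q$-probabilities $v(1,e^z)/(1+e^z)$. The resulting pair is $\varepsilon$-close. By (\ref{binary}), $C_{f_j}(P\|Q)=\int F_j\,d\mu$ for all $j$. Construct $(P',Q')$ from $\mu'$ in the same way. Since $C_{f_0}=4d$, the two values of $d$ differ by $\eta/2$. As $M\le5(N+S)$, the theorem follows.
\end{proof}

\section{Final Remarks}

\begin{remark}
For types in $[-1,2]$, the largest order of a valid inequality among $N$ measures lies between $2N$ and $CN$. If all $r$ and all $|s|\le N+1$ are allowed, it lies between $4N-2$ and $CN$. In either setting, a refinement of (\ref{seq}) of order $k$ needs at least $k/C$ measures.
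\end{remark}

\begin{remark}
The exponent in Theorem \ref{nonlinear} has the correct growth in $N$ for the measures $\xi_{-1},\xi_{-3},\dots,\xi_{1-2N}$. For these, $\gamma\ge1$ and $S=2N-1$. Put $u_i=(p_i-q_i)/(p_i+q_i)$. Then $\xi_{1-2k}$ is the $m_i$-average of an even polynomial in $u_i$ of degree exactly $2k$. So these measures determine $\sum_im_iu_i^{2k}$ for $k\le N$. Also, $d$ is the $m_i$-average of
\[
1-\tfrac12\big(\sqrt{1+u_i}+\sqrt{1-u_i}\big),
\]
whose coefficients as a series in $u_i^2$ are nonnegative and have sum less than $1$. Since $|u_i|\le\varepsilon$, the largest possible discrepancy in $d$ lies between $\varepsilon^{CN}$ and $\varepsilon^{2N+2}$.
\end{remark}

\begin{remark}\label{wr}
For comparison, here is the standard Wronskian argument, in the form suggested by \cite{kpt}. Write $f''$ as a combination of $k\le2N$ linearly independent functions $x^\alpha(1+x)^\beta$. Their Wronskian is a product of powers of $x$ and $1+x$ with a nonzero polynomial of degree at most $\binom k2$. Hence
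\[
\ord D\le k+1+\binom k2\le2N^2+N+1
\]
for all real types. Theorem \ref{main} improves this for large $N$ whenever $S=o(N^2)$. We have not determined whether the term $S$ can be removed from Theorem \ref{main}, nor the best value of $C$.
\end{remark}

\end{document}
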